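# The Multiplier Method under a Strengthened Weierstrass Condition: Global Linear Convergence for Almost Every Calm Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hestenes' multiplier method, with globally minimized subproblems, is studied for nonconvex optimal control problems with a compact control set and a regular terminal manifold. Relaxed controls are admitted, and a strengthened Weierstrass condition is assumed. No Riccati, coercivity, or controllability condition is imposed. For almost every initial state at which the value function is calm, every sufficiently large fixed penalty constant $c$ gives linear convergence from every starting multiplier, with asymptotic factor $O(1/c)$. Calmness is also necessary for convergence. In a compact set of uniformly calm initial states, those for which a given $c$ fails occupy measure $O(1/c)$. Both orders are sharp.

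**Key Words.** Optimal control, multiplier methods, value function, proximal subgradients, convergence rate.

## 1. Introduction

In the multiplier method of Hestenes (Ref. 1), the differential equation of a control problem is replaced by a multiplier term and a quadratic penalty. Glad (Ref. 2) used a Riccati equation to determine the penalty needed for a local minimum. He also proved linear convergence, assuming that the Riccati equation is solvable, that $H_{uu}>0$, that the linearized system is controllable, and that the starting multiplier is near the optimal one.

Hager (Ref. 3) obtained error estimates with control constraints under a coercivity condition. Dontchev *et al.* (Ref. 4) developed the stability theory with endpoint constraints under coercivity and controllability. In Banach spaces, Kanzow and Steck (Ref. 5) derived linear rates from a local error bound, and Börgens *et al.* (Ref. 6) proved local convergence under second-order sufficiency. For finite dimensions, see Bertsekas (Ref. 7) and Fernández and Solodov (Ref. 8). These results assume that the unknown solution is nondegenerate. They do not say how often a given penalty constant succeeds.

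That question is answered here under a strengthened Weierstrass condition, which is a version of $H_{uu}>0$ over the whole control set. It holds automatically if the control set is convex, the dynamics are affine in the control, and the running cost is strongly convex in the control. The main result, Theorem 5.2, concerns a compact set of initial states on which the value function $v$ is uniformly calm. Outside a subset of measure $O(1/c)$, the method with globally minimized subproblems converges linearly from every starting multiplier. For a free endpoint, calmness is automatic.

Rockafellar (Ref. 9) characterized saddle points of augmented Lagrangians by quadratic supports of the perturbation function; their role in convergence is studied by Dolgopolik (Ref. 10). In finite dimensions, nondegeneracy is generic when the objective and all constraints are perturbed (Spingarn and Rockafellar, Ref. 11). Here the constraint is infinite-dimensional, and only the $n$ coordinates of the initial state are varied. The link is Theorem 3.1, which shows that a quadratic support of $v$ alone suffices, with a proportional penalty.

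The closest precedents for this link are due to Cannarsa and Frankowska (Ref. 12) and Cannarsa *et al.* (Ref. 13). They showed, for smooth Hamiltonians and a free endpoint, that a proximal subgradient of $v$ excludes conjugate points. Rifford (Ref. 14) related Lipschitz bounds from below to proximal subdifferentiability almost everywhere for sub-Riemannian distances. Our measure estimate uses the Alexandrov–Bakelman–Pucci method of sliding paraboloids, as in Savin (Ref. 15). The idea that finite area of the gradient graph can replace convexity in such estimates appears in Fu (Ref. 16).

Section 2 formulates the problem. The penalty constant is estimated in Section 3 and the exceptional set in Section 4. Section 5 treats the iteration and gives examples of sharpness. Auxiliary estimates are collected in two appendices.

## 2. Problem Formulation

Problem $P(a)$ is to minimize

$$I(x,u)=\int_0^T L(x,u,t)\,dt+F(x(T))$$

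subject to

$$\dot x=f(x,u,t),\qquad u(t)\in U,\qquad x(0)=a,\qquad \psi(x(T))=0.$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is nonempty and compact, and $\psi$ has $r\ge0$ components. The following assumptions are made throughout.

**(A1)** The functions $f,L,f_x,L_x$ are continuous, and Lipschitz in $(x,u)$ on bounded sets, uniformly in $t$. The functions $F,\psi$ have locally Lipschitz derivatives. For some $M$, each of $|f|$, $-L$, $-F$ is at most $M(1+|x|)$.

**(A2)** The set $S=\{\psi=0\}$ is nonempty, and $\psi_x$ has rank $r$ on $S$.

Controls are relaxed: $u(t)$ is a probability measure on $U$, measurable in $t$, and functions of the control are averaged against it. A control is *ordinary* if these measures are point masses.

A *pair* $(x,u)$ consists of any $x\in H^1(0,T;\mathbb R^n)$ and any control. Its *defect* is

$$d=d(x,u)=\big(f(x,u,\cdot)-\dot x,\ \psi(x(T))\big)\in Y:=L^2(0,T;\mathbb R^n)\times\mathbb R^r .$$

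The Hilbert norm of $Y$ is written $\|\cdot\|$. For $\lambda=(p,b)\in Y$ and $c>0$, put

$$J_c(x,u,\lambda)=I(x,u)+\langle\lambda,d\rangle+\tfrac c2\|d\|^2 .$$

Two penalty constants in a fixed ratio can be accommodated by scaling $\psi$.

Gronwall's inequality gives

$$\|x\|_\infty\le C(1+|x(0)|+\|d\|),\qquad I(x,u)\ge-C(1+|x(0)|+\|d\|).\tag{1}$$

Relaxed controls are weak-star sequentially compact (Ref. 17, Chapter IV). Thus pairs with bounded $x(0)$ and $d$ have a subsequence converging to a pair, with $x$ converging uniformly, $d$ weakly, and $I$ in value. It follows that $J_c(\cdot,\cdot,\lambda)$ attains its minimum subject to $x(0)=a$. It also follows that the optimal value $v(a)\in\mathbb R\cup\{+\infty\}$ of $P(a)$ is attained when finite, that $v$ is lower semicontinuous, and that

$$v(y)\ge-C(1+|y|).\tag{2}$$

Let $H=L+p\cdot f$. A triple $(x,u,\lambda)$ is *stationary* if $p$ is absolutely continuous,

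$$-\dot p=H_x(x,u,p,t)^\top,\qquad p(T)=F_x(x(T))^\top+\psi_x(x(T))^\top b,\tag{3}$$

and, for almost every $t$, $u(t)$ is supported on the minimizers of $H(x(t),\cdot,p(t),t)$ over $U$. The defect need not vanish. If in addition $(x,u)$ solves $P(a)$, the triple is an *optimal extremal at $a$*, and $\lambda$ is a *multiplier*.

Fix an open set $\Omega\subset\mathbb R^n$. The last standing assumption is the strengthened Weierstrass condition.

**(A3)** For each compact $X\subset\Omega$ and each $R$, there is $\gamma>0$ with the following property. If $(\bar x,\bar u,\bar\lambda)$ is an optimal extremal at a point of $X$ and $|\bar p(0)|\le R$, then $\bar u$ is ordinary and, for almost every $t$,

$$H(\bar x,\omega,\bar p,t)\ge H(\bar x,\bar u,\bar p,t)+\gamma|\omega-\bar u(t)|^2\qquad(\omega\in U).$$

Suppose, for example, that $U$ is convex, $f$ is affine in $u$, and $L$ is strongly convex in $u$, uniformly on bounded sets. Then (A3) holds with $\Omega=\mathbb R^n$, and all minimizers of $P(a)$ and of $J_c$ are ordinary by Jensen's inequality. No convexity in $x$ is involved.

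A vector $\xi$ is an *$s$-subgradient* of a function $g$ at $a$ if $g(a)$ is finite and

$$g(y)\ge g(a)+\xi\cdot(y-a)-\tfrac s2|y-a|^2\qquad(y\in\mathbb R^n).$$

If $y$ minimizes $g(y)-\xi\cdot(y-a)+\frac s2|y-a|^2$, then $\xi-s(y-a)$ is an $s$-subgradient of $g$ at $y$.

The function $v$ is *$\ell$-calm* at $a$, where $\ell\ge0$, if $v(a)$ is finite and

$$v(y)\ge v(a)-\ell|y-a|\qquad(y\in\mathbb R^n).$$

It is *calm* at $a$ if this holds for some $\ell$. By (2), both inequalities for $v$ need only be checked near $a$, at the price of increasing $s$ or $\ell$. In particular, the $s$-subgradients of $v$, as $s$ varies, are its proximal subgradients, and their existence implies calmness.

If $v$ is locally Lipschitz on $\Omega$, one value of $\ell$ serves on each compact subset. This is always so for $r=0$, since $v$ is then an infimum of locally equi-Lipschitz functions.

We need two standard necessary conditions.

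**Theorem 2.1.**

(a) If $(x,u)$ minimizes $J_c(\cdot,\cdot,\lambda)$ subject to $x(0)=a$, then $(x,u,\lambda+cd)$ is stationary. The same holds for a minimizer of $J_c+g(x(0))$ with $x(0)$ free and $g\in C^1$. The costate then has initial value $-\nabla g(x(0))$.

(b) If $\xi$ is an $s$-subgradient of $v$ at $a\in\mathbb R^n$, every solution of $P(a)$ has a multiplier with $p(0)=\xi$.

**Proof.** (a) Variation of $x$ and the du Bois-Reymond lemma give (3) and the initial condition. Differentiation along convex combinations of $u$ with other controls gives the minimum condition.

(b) The solution minimizes $I-\xi\cdot(x(0)-a)+\frac s2|x(0)-a|^2$ among all pairs with $d=0$. The maximum principle (Ref. 17, Chapter VI) gives $(\lambda_0,b)\ne0$, with $\lambda_0\ge0$, such that stationarity holds with $L,F$ multiplied by $\lambda_0$, and $p(0)=\lambda_0\xi$. If $\lambda_0=0$, then $p\equiv0$, and (A2) gives $b=0$. Hence we can take $\lambda_0=1$. □

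Given $X$ and $R$, an optimal extremal $\bar E=(\bar x,\bar u,\bar\lambda)$ as in (A3) is called a *reference extremal*. By (1), (3), and (A2), reference extremals are uniformly bounded. Below, $C$ and $\theta$ are positive constants that may change from line to line. They depend on the data, $X$, $R$, $\ell$, and any stated bounds, but never on $a$, $s$, or $c$.

For a reference extremal at $a$ and a triple $E=(x,u,\lambda)$, define

$$\rho(x,u)=\|x-\bar x\|_\infty+\|u-\bar u\|_\infty,\qquad \delta(E,\bar E)=\rho(x,u)+\|p-\bar p\|_\infty+|b-\bar b|,$$

$$\mathcal L(x,u)=I(x,u)+\langle\bar\lambda,d\rangle-\bar p(0)\cdot(x(0)-a)-v(a).$$

Here $\|u-\bar u\|_\infty$ is the essential supremum of $\max\{|\omega-\bar u(t)|:\omega\in\operatorname{supp}u(t)\}$.

## 3. Size of the Penalty Constant

Call $\bar\lambda\in Y$ *exact for $c$* at $a$ if $v(a)$ is finite and $J_c(x,u,\bar\lambda)\ge v(a)$ for every pair with $x(0)=a$. Every solution of $P(a)$ then minimizes $J_c$. By Theorem 2.1(a), $\bar\lambda$ is a multiplier for every solution.

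**Theorem 3.1.** Let $X\subset\Omega$ be compact and $R>0$. There is $C_0\ge1$ such that the following hold for $a\in X$, $|\xi|\le R$, and $s,c\ge1$.

(a) If $\xi$ is an $s$-subgradient of $v$ at $a$, then $P(a)$ has a unique solution and a unique multiplier with $\bar p(0)=\xi$. This multiplier is exact for every $c\ge C_0s$.

(b) If $\bar\lambda$ is exact for $c$ at $a$ and $\bar p(0)=\xi$, then $\xi$ is a $C_0c$-subgradient of $v$ at $a$.

**Proof.** (a) Existence of the multiplier follows from Theorem 2.1(b). That theorem and Lemma 7.1(c) give both uniqueness statements.

To prove exactness, release the initial state and consider

$$\Phi(x,u)=\mathcal L(x,u)+\tfrac c2\|d\|^2+2s|h_0|^2,\qquad h_0=x(0)-a .$$

By (1) and compactness, $\Phi$ has a minimizer $(x,u)$. Since $\Phi(\bar x,\bar u)=0$, this minimizer satisfies $|h_0|+\|d\|\le C$. By Theorem 2.1(a), it belongs to a stationary triple with $p(0)=\xi-4sh_0$. Lemma 7.1(a) gives

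$$\rho(x,u)\le C(s|h_0|+\|d\|).$$

Lemma 7.2 supplies $\tilde x$ with $d(\tilde x,u)=0$ and $\|\tilde x-x\|_\infty\le C\|d\|$. By the subgradient inequality,

$$\mathcal L(\tilde x,u)\ge-\tfrac s2|\tilde x(0)-a|^2\ge-s|h_0|^2-Cs\|d\|^2 .$$

Comparing $\mathcal L(x,u)$ with $\mathcal L(\tilde x,u)$ by Lemma 7.3, we obtain

$$\min\Phi\ge s|h_0|^2-Cs|h_0|\,\|d\|+(c/2-Cs)\|d\|^2 .$$

The right side is nonnegative if $c\ge C_0s$ with $C_0$ large. Restriction to $x(0)=a$ proves exactness.

(b) For $s\ge1$, let $y$ minimize $v(y)-\xi\cdot(y-a)+\frac s2|y-a|^2$. By (2), $|y-a|\le C$. Theorem 2.1(b) gives an optimal extremal $(x',u',\lambda')$ at $y$ with $p'(0)=\xi-s(y-a)$. Hence $\rho(x',u')\le Cs|y-a|$ by Lemma 7.1(a).

For $0<\tau\le T$, put $e(t)=(1-t/\tau)_+(a-y)$. The pair $(x'+e,u')$ starts at $a$ and has $\|d\|^2\le C|y-a|^2/\tau$. Exactness and Lemma 7.3 give

$$0\le v(y)-v(a)-\xi\cdot(y-a)+C(s\tau+c/\tau)|y-a|^2,$$

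with $C$ independent of $\tau$. Fix $\tau$ so that $C\tau\le1/4$, and take $s=C_0c$ with $C_0\ge4C/\tau$. The minimum defining $y$ is then at least $v(a)$, which is the assertion. □

## 4. Exceptional Initial States

Convergence requires some control of $v$ from above as well as from below. Under our assumptions $v$ need not be semiconcave, or even finite on an open set. We use instead the fact that optimal extremals are parametrized by their terminal data.

**Theorem 4.1.** Let $Q\subset\Omega$ be compact, and let $v$ be $\ell$-calm at each point of $Q$. There is $C$ such that, for every $s\ge1$, there is a measurable set $G_s\subset Q$ with

$$\operatorname{meas}(Q\setminus G_s)\le C/s$$

and the following properties. For each $a\in G_s$ there is $\xi$, with $|\xi|\le\ell$, such that:

(i) $\xi$ is an $s$-subgradient of $v$ at $a$.

(ii) For $|\zeta|\le1$,

$$\min_y\{v(y)-(\xi+\zeta)\cdot(y-a)+s|y-a|^2\}\le v(a)-|\zeta|^2/(8s).$$

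(iii) Let $\bar E$ be the optimal extremal at $a$ with $\bar p(0)=\xi$. There is $\varepsilon>0$ such that every stationary triple $E$ with $x(0)=a$ and $\delta(E,\bar E)+\|d\|\le\varepsilon$ satisfies

$$\delta(E,\bar E)\le Cs\|d\| .$$

**Proof.** By a finite covering, it suffices to treat $Q\cap B$. Here $B$ is a closed ball with center $a_0\in Q$ and radius $R_0$, and the concentric closed ball $X$ of radius $4R_0$ lies in $\Omega$. Put $R=2\ell+7$. We may assume $s>R/R_0$, since for smaller $s$ the empty set serves.

*Step 1. The subgradient graph has finite area.* Let $\Gamma$ consist of all $(a,\xi)$ such that $a\in X$, $|\xi|\le R$, and $\xi$ is a proximal subgradient of $v$ at $a$. By lower semicontinuity, $\Gamma$ is a countable union of compact sets.

By Theorem 3.1(a), each point of $\Gamma$ determines one reference extremal, and hence a point

$$Z(a,\xi)=(\bar x(T),\bar b)\in N:=S\times\mathbb R^r .$$

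The set $N$ is a closed $C^1$ submanifold of dimension $n$. By Lemma 7.1(b) and (c), $Z$ is a bi-Lipschitz map of $\Gamma$ onto a bounded subset of $N$. Thus $\Gamma$ is $n$-rectifiable in the sense of Appendix B.

By slicing, choose $k\in(2\ell+6,2\ell+7)$ so that $\Sigma=\Gamma\cap\{|\xi|=k\}$ is $(n-1)$-rectifiable.

*Step 2. Passage to a Lipschitz function.* Put

$$\tilde v(y)=\min_{y'}\{v(y')+k|y-y'|\}.$$

Calmness at $a_0$ shows that the minimum is attained. The function $\tilde v$ is $k$-Lipschitz and satisfies $\tilde v\le v$. At every point of $Q$, it equals $v$ and is $\ell$-calm.

For $y\in B$, comparison with $a_0$ shows that a minimizer $y'$ satisfies $(k-\ell)|y-y'|\le(k+\ell)R_0$. Hence $|y-y'|\le3R_0$ and $y'\in X$.

Let $\xi$ be an $s'$-subgradient of $\tilde v$ at any $y\in\mathbb R^n$, and let $y'$ be a minimizer for $y$. Then $|\xi|\le k$. The inequality $\tilde v(y+e)\le v(y'+e)+k|y-y'|$ shows that $\xi$ is an $s'$-subgradient of $v$ at $y'$. If $y'\ne y$, the inequality $\tilde v(y+e)\le v(y')+k|y+e-y'|$ forces $\xi=k(y-y')/|y-y'|$. In particular,

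$$|\xi|<k\quad\Longrightarrow\quad\tilde v(y)=v(y).\tag{4}$$

It also follows that the proximal subgradient graph of $\tilde v$ over $B$ is contained in

$$\Gamma\cup\{(y'+\tau\xi,\xi):(y',\xi)\in\Sigma,\ 0\le\tau\le3R_0/k\}.$$

This graph is therefore $n$-rectifiable, and Lemma 8.1 applies to it.

*Step 3. Contact from below.* Let $A$ be the compact set of points of $B$ at which $\tilde v$ has an $s$-subgradient. Let $B^-$ be the concentric ball of radius $R_0-k/s$.

For $y_0\in B^-$, let $a$ minimize $\tilde v+\frac s2|\cdot-y_0|^2$. Then $\xi=s(y_0-a)$ is an $s$-subgradient at $a$. Since $|\xi|\le k$, we have $a\in A$, and $y_0=a+\xi/s$. Lemma 8.1 gives $\operatorname{meas}B^-\le\operatorname{meas}A+C/s$. Thus

$$\operatorname{meas}(B\setminus A)\le C/s.\tag{5}$$

*Step 4. Contact from above.* Let $\hat v$ be the supremum of all paraboloids with Hessian $-2s\,\mathrm{Id}$ that lie below $\tilde v$. Then $\hat v\le\tilde v$, with equality on $A$, and $\hat v+s|\cdot|^2$ is convex. Also $\hat v$ is $k$-Lipschitz, because an admissible paraboloid remains admissible when translated by $e$ and lowered by $k|e|$.

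Let $A'$ be the compact set of $a\in B$ for which some $\xi_a$ satisfies

$$\hat v(y)\le\hat v(a)+\xi_a\cdot(y-a)+s|y-a|^2\qquad(y\in\mathbb R^n).\tag{6}$$

Convexity supplies a lower support at $a$, necessarily with the same slope. Hence

$$|\hat v(y)-\hat v(a)-\xi_a\cdot(y-a)|\le s|y-a|^2 .$$

For $a,a'\in A'$, the two affine approximations differ by at most $5s|a-a'|^2$ on the ball with center $a$ and radius $|a-a'|$. Therefore

$$|\xi_a-\xi_{a'}|\le5s|a-a'|.\tag{7}$$

On $A\cap A'$, the $s$-subgradient of $\tilde v$ must equal $\xi_a$.

For $y_0\in B^-$, a maximizer $a$ of $\hat v-s|\cdot-y_0|^2$ lies in $A'$, and $y_0=a-\xi_a/(2s)$. By (7), the map $a\mapsto a-\xi_a/(2s)$ is $4$-Lipschitz. Using this bound on $A'\setminus A$ and Lemma 8.1 on $A\cap A'$, we get

$$\operatorname{meas}B^-\le4^n\operatorname{meas}(B\setminus A)+\operatorname{meas}(A\cap A')+C/s .$$

By (5), $B\setminus(A\cap A')$ has measure at most $C/s$.

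Put $G=\{a\in Q\cap A\cap A':|\xi_a|\le\ell\}$. The last restriction removes only a null set, since calmness gives $|\nabla\tilde v|\le\ell$ at points of $Q$ where $\tilde v$ is differentiable. Property (i) holds on $G$ with $\xi=\xi_a$.

To prove (ii), let $m_\zeta$ be the minimum in (ii) with $\tilde v$ in place of $v$. The paraboloid $m_\zeta+(\xi+\zeta)\cdot(y-a)-s|y-a|^2$ lies below $\tilde v$, and hence below $\hat v$. Evaluating (6) at $y=a+\zeta/(4s)$ gives

$$m_\zeta\le v(a)-|\zeta|^2/(8s).$$

Since $\xi$ is an $s$-subgradient of $\tilde v$, a point $y$ attaining $m_\zeta$ satisfies $|y-a|\le2|\zeta|/s$. At $y$, the function $\tilde v$ has the $2s$-subgradient $\xi+\zeta-2s(y-a)$, whose norm is at most $\ell+5<k$. By (4), $\tilde v(y)=v(y)$. This proves (ii).

*Step 5. The error bound.* For $a\in G$, write $E_a$ for the extremal determined by $(a,\xi_a)$, and put $Z_a=Z(a,\xi_a)$. Let $G_s$ consist of those $a\in G$ for which $Z_a$ is a density point, in $N$, of the compact set $W=\{Z_{a'}:a'\in G\}$.

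The density theorem and the Lipschitz continuity of $Z^{-1}$ show that $G\setminus G_s$ is null. For $a\in G_s$,

$$\operatorname{dist}(Z',W)=o(|Z'-Z_a|)\qquad\text{as }Z'\to Z_a\text{ in }N.\tag{8}$$

Fix such an $a$. Let $E$ be stationary with $x(0)=a$, and let $\Delta=\delta(E,E_a)+\|d\|$ be small. By Lemma 7.2, there is $Z'\in N$ within $C\|d\|$ of $(x(T),b)$. Then $|Z'-Z_a|\le C\Delta$, so (8) gives $a'\in G$ with $|Z_{a'}-Z'|=o(\Delta)$. Lemma 7.1(b), with reference extremal $E_{a'}$, yields

$$|a-a'|\le\delta(E,E_{a'})\le C\|d\|+o(\Delta).$$

By Lemma 7.1(c) and (7), $\delta(E_{a'},E_a)\le Cs|a-a'|$. Since $s$ is fixed, the triangle inequality gives

$$\delta(E,E_a)\le Cs\|d\|+o(\Delta).$$

Absorbing the last term proves (iii). □

## 5. Iterative Algorithm

The method is used with a constant penalty and without safeguards.

**Algorithm 5.1.** Choose $c>0$ and $\lambda^0\in Y$. For $i=0,1,\dots$:

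(i) Let $(x^i,u^i)$ be any global minimizer of $J_c(\cdot,\cdot,\lambda^i)$ subject to $x(0)=a$.

(ii) Set $\lambda^{i+1}=\lambda^i+c\,d(x^i,u^i)$.

The first lemma replaces controllability. It produces, at quadratic cost, a defect with a negative component along any prescribed direction.

**Lemma 5.1.** Let $X\subset\Omega$ be compact. Suppose that $a\in X$, $|\xi|\le R$, and $s\ge1$ satisfy (i) and (ii) of Theorem 4.1. Let $\mathcal L$ refer to the extremal with $\bar p(0)=\xi$. There is $\sigma_0>0$, independent of $a$ and $s$, with the following property. For every unit vector $(q,\beta)\in Y$ and $0<\sigma\le\sigma_0/s$, some pair with $x(0)=a$ satisfies

$$\|d\|\le C\sigma,\qquad\langle(q,\beta),d\rangle\le-\theta\sigma,\qquad\mathcal L\le Cs\sigma^2 .$$

**Proof.** Take $\sigma_0\le1$. Let $\Psi$ be the transition matrix from $0$ to $T$ of $\dot e=f_x(\bar x,\bar u,t)e$, and put

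$$\nu=\Psi^\top\psi_x(\bar x(T))^\top\beta .$$

By (A2), $|\nu|\ge\theta_1|\beta|$ for a uniform constant $\theta_1>0$. Let $\zeta=s\sigma\nu/|\nu|$, with $\zeta=0$ if $\nu=0$.

Let $y$ attain the minimum in (ii), and write $V=v(y)-v(a)-\xi\cdot(y-a)$. Then

$$V+s|y-a|^2+|\zeta|^2/(8s)\le\zeta\cdot(y-a),\qquad V\ge-\tfrac s2|y-a|^2 .$$

Consequently,

$$|y-a|\le2\sigma,\qquad\nu\cdot(y-a)\ge\sigma|\nu|/8,\qquad V\le2s\sigma^2 .$$

Theorem 2.1(b) gives an optimal extremal $(x',u',\lambda')$ at $y$ with $p'(0)=\xi+\zeta-2s(y-a)$. It satisfies $\mathcal L(x',u')=V$ and, by Lemma 7.1(a), $\rho(x',u')\le Cs\sigma$.

For $0<\alpha\le1$, let $x$ solve

$$\dot x=f(x,u',t)+\alpha\sigma q,\qquad x(0)=a .$$

The difference $e=x-x'$ satisfies $e(0)=a-y$ and $\|e\|_\infty\le C\sigma$. Hence $\|d(x,u')\|\le C\sigma$, and Lemma 7.3 gives $\mathcal L(x,u')\le Cs\sigma^2$. Moreover,

$$\dot e=f_x(\bar x,\bar u,t)e+\alpha\sigma q+O(s\sigma^2),\qquad\psi(x(T))=\psi_x(\bar x(T))e(T)+O(s\sigma^2).$$

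The first component of $d$ is $-\alpha\sigma q$. Variation of constants therefore gives

$$\langle(q,\beta),d\rangle\le-\alpha\sigma\|q\|_{L^2}^2-(\theta_1/8-C\alpha)\sigma|\beta|+Cs\sigma^2,$$

with $C$ independent of $\alpha$. Fix $\alpha$ so that $C\alpha\le\theta_1/16$. Since $\|q\|_{L^2}^2+|\beta|\ge1$, a sufficiently small $\sigma_0$ completes the proof. □

**Theorem 5.1.** Under the hypotheses of Lemma 5.1, let $v$ be $\ell$-calm at $a$. Put

$$e_i=\|\lambda^i-\bar\lambda\|,\qquad E^i=(x^i,u^i,\lambda^{i+1}).$$

There are $C_1$ and $\theta\in(0,1)$, independent of $a$ and $s$, such that every run of Algorithm 5.1 with $c\ge C_1s$ satisfies

$$e_{i+1}^2\le e_i^2-\theta\min\{e_i^2,e_i\},\qquad\delta(E^i,\bar E)\le Ce_i .\tag{9}$$

If (iii) of Theorem 4.1 also holds, there is $\varepsilon>0$, independent of $c$ and of the run, such that

$$\delta(E^i,\bar E)\le C(s/c)\,e_i\qquad\text{whenever }e_i\le\varepsilon .$$

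**Proof.** Write $\mu=\lambda^i-\bar\lambda$, and evaluate $d$ and $\mathcal L$ at $(x^i,u^i)$. Put

$$D=J_c(x^i,u^i,\lambda^i)-v(a)=\mathcal L+\langle\mu,d\rangle+\tfrac c2\|d\|^2,\qquad\Lambda=\min\{e_i^2/c,\ e_i/s\}.$$

The update gives the identity

$$e_{i+1}^2=e_i^2+2c(D-\mathcal L).\tag{10}$$

We first bound $D$. If $\mu\ne0$, compare $(x^i,u^i)$ with the pair of Lemma 5.1 for the direction $\mu/\|\mu\|$. For $c\ge s$, this gives

$$D\le-\theta\sigma e_i+Cc\sigma^2\qquad(0<\sigma\le\sigma_0/s).$$

The choice $\sigma=\min\{\theta e_i/(2Cc),\sigma_0/s\}$ yields, for a uniform $\theta_2\in(0,1)$,

$$D\le-\theta_2\Lambda.\tag{11}$$

For $\mu=0$, this follows by comparison with $(\bar x,\bar u)$.

We next bound $\mathcal L$ from below. Theorem 3.1(a) gives $\mathcal L\ge-\frac12C_0s\|d\|^2$. For $c\ge2C_0s$, the inequality $D\le0$ then implies

$$\|d\|\le4e_i/c.\tag{12}$$

Calmness gives a second bound, $\mathcal L\ge-C\|d\|$. For $\|d\|>1$, it follows from (1). For $\|d\|\le1$, Lemma 7.2 gives

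$$I(x^i,u^i)\ge I(\tilde x,u^i)-C\|d\|\ge v(\tilde x(0))-C\|d\|\ge v(a)-C\|d\|,$$

and $\bar\lambda$ is bounded. Combining the two bounds with (12),

$$-\mathcal L\le C\min\{se_i^2/c^2,\ e_i/c\}=C(s/c)\Lambda .$$

Choose $C_1$ so that this is at most $\theta_2\Lambda/2$ for $c\ge C_1s$. Then (10) and (11) give $e_{i+1}^2\le e_i^2-\theta_2c\Lambda$. Since $c\ge s$, the first inequality in (9) follows.

The triple $E^i$ is stationary by Theorem 2.1(a). Lemma 7.1(d) and (12) give $\delta(E^i,\bar E)+\|d\|\le Ce_i$. For small $e_i$, property (iii) therefore applies, and (12) gives the last assertion. □

We can now state the main result.

**Theorem 5.2.** Assume (A1)–(A3). Let $Q\subset\Omega$ be compact, and let $v$ be $\ell$-calm at every point of $Q$. There are constants $C$ and $\theta\in(0,1)$, and a measurable function $\kappa:Q\to[1,\infty]$, such that

$$\operatorname{meas}\{a\in Q:\kappa(a)>c\}\le C/c\qquad(c>0)\tag{13}$$

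and the following hold whenever $\kappa(a)<\infty$.

(a) $P(a)$ has exactly one solution $(\bar x,\bar u)$ and exactly one multiplier $\bar\lambda$. The control $\bar u$ is ordinary.

(b) For every $c\ge\kappa(a)$ and every $\lambda^0\in Y$, every run of Algorithm 5.1 satisfies, for all $i$,

$$\|\lambda^{i+1}-\bar\lambda\|\le\Big(1-\frac{\theta}{\max\{1,\|\lambda^0-\bar\lambda\|\}}\Big)^{1/2}\|\lambda^i-\bar\lambda\|.\tag{14}$$

(c) There is $\varepsilon(a)>0$ such that, in every such run, once $\|\lambda^i-\bar\lambda\|\le\varepsilon(a)$,

$$\|x^i-\bar x\|_\infty+\|u^i-\bar u\|_\infty+\|p^{i+1}-\bar p\|_\infty+|b^{i+1}-\bar b|\le\frac{\kappa(a)}c\,\|\lambda^i-\bar\lambda\|.\tag{15}$$

**Proof.** With the sets of Theorem 4.1 and a large constant $C_2$, put

$$\kappa(a)=C_2\inf\{2^j:j\ge0,\ a\in G_{2^j}\}.$$

If $C_22^j\le c<C_22^{j+1}$, then $\{\kappa>c\}\subset Q\setminus G_{2^j}$. This proves (13), the case $c<C_2$ being trivial. Theorem 5.1 gives (b) and (c).

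The solution is unique by Theorem 3.1(a) and ordinary by (A3). Its multipliers form a convex set, in which $\bar\lambda$ is isolated by property (iii) with $d=0$. Thus the multiplier is unique. □

**Corollary 5.1.** Assume (A1)–(A3). If the multipliers in some run of Algorithm 5.1 converge in $Y$, their limit is exact for $c$. If also $a\in\Omega$, then $v$ is calm at $a$. For almost every $a\in\Omega$, the following are equivalent:

(i) $v$ is calm at $a$.

(ii) The multipliers converge in some run, for some $c$.

(iii) For all sufficiently large $c$, they converge linearly in every run, with asymptotic factor $O(1/c)$.

**Proof.** Suppose that $\lambda^i\to\hat\lambda$. Then $d(x^i,u^i)\to0$, so a subsequence of the pairs converges to a feasible pair $(\hat x,\hat u)$. For any pair with $x(0)=a$, passage to the limit along this subsequence gives

$$J_c(x,u,\hat\lambda)\ge\lim J_c(x^i,u^i,\lambda^i)=I(\hat x,\hat u)\ge v(a).$$

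Thus $\hat\lambda$ is exact; this step does not use (A3). It remains exact for larger penalties. Theorem 3.1(b) now gives a proximal subgradient, and hence calmness.

The set of $\ell$-calm points is closed. The calm points in $\Omega$ are therefore a countable union of compact sets to which Theorem 5.2 applies. So (i) implies (iii) almost everywhere. Clearly (iii) implies (ii). □

Two cases allow conclusions at an individual initial state.

**Corollary 5.2.** Assume (A1)–(A3), and let $a\in\Omega$.

(a) If $r=0$, the multipliers converge in some run if and only if $v$ has a proximal subgradient at $a$. In that case (14) holds in every run with $c$ sufficiently large.

(b) For any $r$, if $v$ is $C^{1,1}$ near $a$, then conclusions (a)–(c) of Theorem 5.2 hold at $a$ for some finite $\kappa(a)$.

**Proof.** Necessity in (a) was shown in the preceding proof. In both cases, let $\xi$ be a proximal subgradient at $a$. For $y$ near $a$,

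$$v(y)\le v(a)+\xi\cdot(y-a)+C|y-a|^2 .$$

This is clear in (b). In (a), use the control $\bar u$ from the initial state $y$ and apply Lemma 7.3. Taking $y=a+\zeta/(4s)$ proves (ii) of Theorem 4.1 for large $s$. Thus Theorem 5.1 applies.

In (b), let $G$ be a small closed ball about $a$, and put $\xi_{a'}=\nabla v(a')$. Then (7) holds for large $s$. The map $a'\mapsto Z_{a'}$ is continuous and injective, so its image is a neighborhood of $Z_a$ in $N$, by invariance of domain. Hence (8) holds, and Step 5 of the proof of Theorem 4.1 gives property (iii). □

Part (b) is the counterpart of Theorem 5.3 of Ref. 2, whose hypotheses are the classical ones that make the localized value function $C^2$. Since $\|(p,b)\|\le\sqrt T\|p\|_\infty+|b|$, estimate (15) gives the uniform-norm contraction of that theorem with any prescribed factor.

**Example 5.1.** *Both orders are sharp.* Let

$$n=m=1,\quad r=0,\quad T=1,\quad U=[-1,1],\quad f=u,\quad L=u^2/2,\quad F=2\cos x .$$

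All hypotheses hold with $Q=[0,1/2]$. Let $0<a\le1/2$.

By Jensen's inequality, optimal controls are constant. A constant $u\in[0,1]$ is at least as good as $-u$, and $u-2\sin(a+u)<0$ on $[0,1]$. Thus $\bar u\equiv1$, and the only multiplier is $\bar p\equiv-2\sin(1+a)$.

The pair $u\equiv-1$, $x(t)=a-(1+2a)t$ has cost $v(a)$ and constant defect $2a$. Hence

$$J_c(x,u,\bar p)-v(a)=-4a\sin(1+a)+2ca^2<0\qquad\text{if }ca\le1 .$$

By Corollary 5.1, for $c\ge2$ and $0<a\le1/c$, the multipliers converge in no run. The order in (13) therefore cannot be improved.

Now consider a convergent run with $c\ge2$. The functions $p^i$, $i\ge1$, are constant, and eventually $u^i\equiv1$, because $\bar p<-1$. Then

$$p^{i+1}=-2\sin\big(1+a-(p^{i+1}-p^i)/c\big).$$

Unless the run reaches $\bar p$ exactly, the mean value theorem gives

$$\frac{|p^{i+1}-\bar p|}{|p^i-\bar p|}\longrightarrow\frac{2\cos(1+a)}{c-2\cos(1+a)} .$$

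Thus the order $1/c$ in (15) is also sharp.

**Example 5.2.** *Assumption (A3) cannot be omitted.* Let

$$n=m=1,\quad r=0,\quad T=3,\quad U=[-1,1],\quad f=u,\quad L=x^2,\quad F=\cos x,$$

and let $|a|<1$. A feasible trajectory ending at $y$ satisfies

$$|x(t)|\ge\max\{|a|-t,\ |y|-(3-t),\ 0\}.$$

For $|y|\le2$, the least cost is therefore $|a|^3/3+|y|^3/3+\cos y$. For $|y|>2$, the cost is at least $|a|^3/3+5/3$.

Hence there are optimal trajectories ending at both $y_*$ and $-y_*$, where $y_*\in(0,1)$ solves $y_*^2=\sin y_*$. Their terminal costates $\mp\sin y_*$ differ, so no multiplier is exact. For every $a\in(-1,1)$ and every $c$, the multipliers converge in no run, although $v(a)=|a|^3/3+\text{const}$ is $C^2$ there.

## 6. Conclusions

Under (A1)–(A3), the penalty needed for a global minimum is determined, up to constants, by the quadratic supports of the value function at the initial state. Up to a null set, calmness is necessary and sufficient for global linear convergence with a large fixed penalty. For free-endpoint problems satisfying (A1), with a compact convex control set, control-affine dynamics, and a running cost strongly convex in the control, Theorem 5.2 needs no hypothesis on the unknown solution.

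The results require global minimization in each subproblem. They do not estimate the cost of that minimization or cover inner solvers that return only stationary points.

## 7. Appendix A: Estimates for Pairs

**Lemma 7.1.** Let $\bar E$ be a reference extremal, and let $E$ be stationary with $\|x\|_\infty\le R'$. Put $h=x-\bar x$ and $\eta=p-\bar p$. Then:

(a) $\rho(x,u)+\|\eta\|_\infty\le C(|h(\tau)|+|\eta(\tau)|+\|d\|)$ for every $\tau\in[0,T]$.

(b) $\delta(E,\bar E)\le C(|h(T)|+|b-\bar b|+\|d\|)$.

(c) If $d=0$, then $\delta(E,\bar E)\le C(|h(0)|+|\eta(0)|)$.

(d) If $h(0)=0$, then $\delta(E,\bar E)\le C(\|\lambda-\bar\lambda\|+\|d\|)$.

No bound on $\lambda$ is required.

**Proof.** For almost every $t$ and every $\omega\in\operatorname{supp}u(t)$, (A3) and the minimum condition give

$$\gamma|\omega-\bar u|^2\le[H(\bar x,\omega,\bar p,t)-H(\bar x,\bar u,\bar p,t)]-[H(x,\omega,p,t)-H(x,\bar u,p,t)].$$

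Write $H(x,\cdot,p,t)=H(x,\cdot,\bar p,t)+\eta\cdot f(x,\cdot,t)$. Since $f$ and $H_x(\cdot,\cdot,\bar p,t)$ are Lipschitz in the control, the right side is at most $C(|h|+|\eta|)|\omega-\bar u|$. Thus

$$|\omega-\bar u|\le C(|h|+|\eta|).$$

Let $w$ be the first component of $d$. Subtracting the state equations and the adjoint equations, with the same splitting of $H$, gives

$$|\dot h|+|\dot\eta|\le C(|h|+|\eta|)+|w|.\tag{16}$$

Gronwall's inequality, in both directions from $\tau$, proves (a).

By (3), $|\eta(T)-\psi_x(x(T))^\top(b-\bar b)|\le C|h(T)|$. Together with (a), this gives (b). It also gives (c), since then $x(T)\in S$ and (A2) applies.

If $h(0)=0$, (16) gives $\|h\|_\infty\le C(\|\eta\|_{L^2}+\|d\|)$. Apply (a) at a time $\tau$ with $|\eta(\tau)|\le T^{-1/2}\|\eta\|_{L^2}$ to obtain (d). □

**Lemma 7.2.** On bounded sets, $\operatorname{dist}(y,S)\le C|\psi(y)|$. For every pair with $|x(0)|+\|d\|\le R'$, there is $\tilde x$ with $d(\tilde x,u)=0$ and $\|\tilde x-x\|_\infty\le C\|d\|$.

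**Proof.** The first estimate holds near each point of $S$ by (A2) and the implicit function theorem. It holds near every other point because $\psi\ne0$ there. Compactness makes it uniform on bounded sets.

Solve the state equation backward, with control $u$, from a point of $S$ nearest to $x(T)$. The growth condition keeps the solution bounded, and Gronwall's inequality gives the second estimate. □

**Lemma 7.3.** Let $\mathcal L$ refer to a reference extremal. If $(x,u)$ and $(x+e,u)$ are pairs with states bounded by $R'$, then

$$|\mathcal L(x+e,u)-\mathcal L(x,u)|\le C\big(\rho(x,u)+\|e\|_\infty\big)\big(\|e\|_{L^1}+|e(T)|\big).$$

**Proof.** Put $\varphi=F+\bar b\cdot\psi$. Integration by parts and (3) give

$$\mathcal L(x,u)=\int_0^T[H(x,u,\bar p,t)-H_x(\bar x,\bar u,\bar p,t)x]\,dt+\varphi(x(T))-\varphi_x(\bar x(T))x(T)+\text{const}.$$

Along the segment from $x$ to $x+e$, the state derivatives of the integrand and of the terminal term are bounded by $C(\rho(x,u)+\|e\|_\infty)$. □

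## 8. Appendix B: Rectifiable Sets

Call a Borel set *$j$-rectifiable* if it has finite Hausdorff measure $\mathcal H^j$ and is covered, up to an $\mathcal H^j$-null set, by countably many Lipschitz images of subsets of $\mathbb R^j$. For $j=0$, this means a finite set. We use the following facts (Ref. 18, Sections 3.2.19–3.2.23).

(i) Almost every level set of a real Lipschitz function on an $n$-rectifiable set is $(n-1)$-rectifiable.

(ii) The product of an $(n-1)$-rectifiable set and a compact interval is $n$-rectifiable.

(iii) If $\Gamma'$ is $n$-rectifiable and $\pi$ is a linear map into $\mathbb R^n$, then

$$\int_{\Gamma'}\operatorname{Jac}\pi\,d\mathcal H^n=\int_{\mathbb R^n}\#\big(\Gamma'\cap\pi^{-1}(y)\big)\,dy .$$

Here $\operatorname{Jac}\pi$ is the absolute determinant of $\pi$ on the approximate tangent plane.

**Lemma 8.1.** Let $g:\mathbb R^n\to\mathbb R$ be Lipschitz. Let $\Gamma_g$ be an $n$-rectifiable set of pairs $(a,\xi)$ in which $\xi$ is a proximal subgradient of $g$ at $a$. Put $\pi_\tau(a,\xi)=a+\tau\xi$. For compact $\Gamma'\subset\Gamma_g$ and $|\tau|\le1$,

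$$\operatorname{meas}\pi_\tau(\Gamma')\le\operatorname{meas}\pi_0(\Gamma')+C_n|\tau|\,\mathcal H^n(\Gamma_g).$$

**Proof.** On every $n$-plane, $|\operatorname{Jac}\pi_\tau-\operatorname{Jac}\pi_0|\le C_n|\tau|$. By Rademacher's theorem, almost every $a$ has at most one preimage in $\Gamma'$ under $\pi_0$. Apply (iii) to $\pi_\tau$ and to $\pi_0$. □
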